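# Density-valued time series: The minimax rate of nonparametric density-on-density regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonparametric autoregression of probability density functions, observed at $N+1$ dates through $n$ draws per date. Ferraty and Shang (2025) estimated the regression operator at a given density $f$. Their error bound contains the density estimation error divided by the square root of a small ball probability. For Hölder densities, we construct an estimator in which this factor becomes a logarithm, the density estimation error is replaced by a strictly smaller quantity, and serial dependence costs only a constant. The bandwidth is data-driven, and no relation between $N$ and $n$ is required. A matching lower bound gives the minimax rate, up to constants, for every $(N,n)$ and every monotone lower envelope of the small ball probability that vanishes at least polynomially.

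## 1 Introduction

Many time series have a probability density function (PDF) as their value at each date. Usually the PDFs are latent, and only a sample from each is recorded. Ferraty and Shang (2025) model such a series by $f_{t+1}=m(f_t)\oplus\epsilon_t$ in the Bayes Hilbert space. They estimate every $f_t$ and insert the estimates into a Nadaraya–Watson (NW) smoother $\widehat m_N$ with bandwidth $h$. Their main theorem is

$$\|\widehat m_N(f)\ominus m(f)\|_{\mathcal B}=O_P\Big(h+\delta_N\,\pi_f(h)^{-1/2}+\{N^{a/(1+a)}\pi_f(h)\}^{-1/2}\Big).\tag{1}$$

Here $\pi_f(h)=P(\|f_1\ominus f\|_{\mathcal B}<h)$, the exponent $a>1$ describes the decay of the mixing coefficients, and $\delta_N$ is the density estimation error. For PDFs of smoothness $s$, the best uniform order of $\delta_N$ is $n^{-s/(2s+1)}$. In infinite dimension $\pi_f(h)$ is typically exponentially small, so the optimised bound (1) decreases only logarithmically in $n$.

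For PDFs in a Hölder ball of order $s>1$, we replace (1) by

$$\inf_{0<h\le1}\Big[h+\Delta\,\log\frac{e}{h\,\pi_f(h)}+\{N\pi_f(h)\}^{-1/2}\Big],$$

where

$$\Delta\asymp\frac1n+\frac1{\sqrt{n\log N}}+n^{-\frac{2s}{4s+1}}(\log N)^{-\frac{3s+1}{4s+1}}.\tag{2}$$

We also prove that this rate is minimax optimal, logarithms included.

For directly observed functional covariates, kernel regression is developed in Ferraty and Vieu (2006). Lower bounds and adaptive procedures are given by Mas (2012), Meister (2016) and Chagny and Roche (2016). For sampled Hölder densities, the closest work besides (1) is Póczos et al. (2013). Their bound on the prediction risk divides the density estimation error by $h$ times a small ball probability, and they leave lower bounds open. Szabó et al. (2016) and Bachoc et al. (2023) treat two-stage sampling under reproducing kernel assumptions on the regression function. Guha Niyogi and Dey (2026) study additive measurement error in Banach spaces and obtain rates that are sharp for their particular weights. We know of no earlier determination of the pointwise minimax rate in terms of $N$, $n$ and the small ball probability.

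Several of our tools come from other problems.

- Weights whose conditional mean is a kernel of the latent covariate are the basis of deconvolution regression (Fan and Truong, 1993). Guha Niyogi and Dey (2026) use products of squared sinc kernels for this purpose.
- Unbiased estimation of approximating polynomials, paired with moment matching, is due to Lepski et al. (1999); see also Cai and Low (2011).
- The first two scales in (2) occur for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Lee and Kennedy, 2026).
- The third scale comes from goodness-of-fit testing (Ingster, 1987) at a high confidence level (Diakonikolas et al., 2018).

What is new is a multiscale polynomial kernel that localises an infinite-dimensional latent PDF below the testing radius, together with a Markov chain construction showing that no finer localisation is possible.

Section 2 defines the estimator and states the theorems. Section 3 works out two families of small ball probabilities, and Section 4 discusses the scope of the results. The appendices contain the proofs.

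## 2 Nonparametric density-on-density regression

### 2.1 Bayes Hilbert space and smooth PDFs

Let $I=[0,1]$, and let $\|\cdot\|$ be the norm of $L^2(I)$. The centred log-ratio $\operatorname{clr}g=\log g-\int_I\log g$ is a linear isometry from the Bayes space $(\mathcal B_2(I),\oplus,\odot)$ into $L^2(I)$. Thus $\|g\ominus g'\|_{\mathcal B}=\|\operatorname{clr}g-\operatorname{clr}g'\|$ and $\operatorname{clr}^{-1}v=e^v/\int_I e^v$.

Fix $s>1$ and $0<c_0<1<R$. Let $\mathcal D$ be the set of PDFs with $g\ge c_0$ and Hölder norm $\|g\|_{C^s}\le R$. This norm includes the supremum norm, so $g\le R$.

Let $V_j$ be the space of piecewise polynomials of degree less than $s$ on $2^j$ equal cells, with orthogonal projection $P_j$. These spaces are nested. Scaling and Taylor's formula give

$$\dim V_j\le C2^j,\qquad\|v\|_\infty\le C2^{j/2}\|v\|\ \ (v\in V_j),\qquad\|g-P_jg\|_\infty\le C2^{-js}\ \ (g\in\mathcal D).\tag{3}$$

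Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $n$ or any bandwidth.

### 2.2 Model and estimation

#### 2.2.1 Regression model and dependence structure

The model is

$$f_{t+1}=m(f_t)\oplus\epsilon_t,\qquad E(\epsilon_t\mid f_t)=\mathbf 0_{\mathcal B}.\tag{4}$$

We observe $\mathbf X_t=(X_{t,1},\dots,X_{t,n})$ for $t=1,\dots,N+1$, where $N\ge3$ and $n\ge1$. Fix $A\ge1$ and $\lambda>0$.

**(H1)** The process $\{f_t\}$ is stationary, and its $\rho$-mixing coefficients satisfy $\sum_{j\ge1}\rho(j)\le A$. Given this process, the $X_{t,i}$ are independent and $X_{t,i}$ has PDF $f_t$.

**(H2)** $\|m(g)\ominus m(g')\|_{\mathcal B}\le\lambda\|g\ominus g'\|_{\mathcal B}$ for all $g,g'$.

Both hypotheses follow from those of Ferraty and Shang, who take $\rho(j)=O(j^{-a})$ and $\lambda<1$. We write $E_g$ for expectation over one sample of size $n$ from $g$.

#### 2.2.2 Kernel estimator

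The Bayes NW estimator is given by $\operatorname{clr}\widehat m_N(f)=\sum_tK_t\operatorname{clr}\widehat f_{t+1}/\sum_tK_t$, with $K_t=K(\|\widehat f_t\ominus f\|_{\mathcal B}/h)$. Each $\widehat f_t$ is computed from $\mathbf X_t$ by the same rule. The hypotheses behind (1) imply the following conditions.

**(K)** The kernel $K$ is bounded above and away from zero on its support $[0,1]$. Moreover, $E\|\widehat f_t\ominus f_t\|_{\mathcal B}^2=O(\delta_N^2)$, $\delta_N^2=o\{h^2\pi_f(h)\}$, $N\pi_f(h)\to\infty$, and $\pi_f(h-o(h))\ge c\,\pi_f(h)$.

The exponent $a/(1+a)$ can be removed by a routine argument.

**Proposition 1.** *Assume (H1), (H2) and (K), and let $E(\|\epsilon_1\|_{\mathcal B}^2\mid f_1)$ be bounded. Then $\|\widehat m_N(f)\ominus m(f)\|_{\mathcal B}=O_P(h+\{N\pi_f(h)\}^{-1/2})$.*

A conditional moment bound of this kind is also implicit in the variance calculation leading to (1). The serious restriction is $\delta_N^2=o\{h^2\pi_f(h)\}$, and our estimator is designed to remove it.

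#### 2.2.3 Debiased kernel estimator

Fix $f\in\mathcal D$ and put

$$\ell=\min(n,\log N),\qquad\eta=\max\big\{(\ell/n)^{1/2},\,(\ell/n^2)^{s/(4s+1)}\big\},\qquad\Delta=\eta/\ell .$$

Then $1/n\le\Delta\le\eta\le1$, and (2) holds. Let $k=2^{j_0}$ be the power of two with $k\le\eta^{-1/s}<2k$. The definition of $\eta$ gives

$$\ell\max(\ell,k)\le n^2\eta^4\le2\ell\max(\ell,k).\tag{5}$$

*Unbiased estimators.* Let $\phi:I\to\mathbb R^d$ be bounded, and let $\Phi$ be a polynomial on $\mathbb R^d$ of degree at most $n$. In $\Phi$, replace each monomial $z_{i_1}\cdots z_{i_j}$ by the average of $\phi_{i_1}(X_{l_1})\cdots\phi_{i_j}(X_{l_j})$ over distinct indices $l_1,\dots,l_j$. The result $\widehat\Phi$ satisfies $E_g\widehat\Phi=\Phi(\int\phi g)$. We call it the U-statistic of this functional of $g$.

*Responses.* Let $j_1$ be the least integer with $2^{j_1}\ge n^{1/s}$. Put $D=\lceil\log^2n\rceil$ and $\Lambda(z)=-\sum_{j=1}^D(1-z/R)^j/j$. Let $\widehat\Lambda_t(y)$ be the U-statistic of $g\mapsto\Lambda(P_{j_1}g(y))$ computed from $\mathbf X_t$. Our substitute for $\operatorname{clr}f_t$ is $Y_t=\widehat\Lambda_t-\int_I\widehat\Lambda_t$.

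*Weights.* The constants $C_2\ge C_1>1$ below depend only on $(s,c_0,R)$ and are chosen in Appendix B. The candidate bandwidths form the finite set

$$\mathcal H=\{H\in\{1,\tfrac12,\tfrac14,\dots\}:H\ge C_2\Delta\}.$$

For each $H\in\mathcal H$ we define a weight $W_{H,t}$ and a threshold $\tau_H$.

(a) Suppose $H\ge C_1\eta$. Let $\widetilde f_t^{(1)},\widetilde f_t^{(2)}$ be the projection density estimators on $V_{j_0}$ from two disjoint subsamples of $\mathbf X_t$ of size $\lfloor n/2\rfloor$. Set

$$W_{H,t}=\mathbf 1\big\{\langle\widetilde f_t^{(1)}-P_{j_0}f,\ \widetilde f_t^{(2)}-P_{j_0}f\rangle\le H^2\big\},\qquad\tau_H=\frac1{NH^2}.$$

(b) Suppose $H<C_1\eta$. Put $Q_0=P_{j_0}$ and $Q_i=P_{j_0+i}-P_{j_0+i-1}$ for $i\ge1$. By (3), there is $C_0\ge1$ such that, for all $g\in\mathcal D$,

$$\|Q_i(g-f)\|\le a_i,\qquad\text{where }a_0=C_0\text{ and }a_i=C_0\eta2^{-is}\ (i\ge1).$$

For odd $M\ge3$, let $S_M$ be the even polynomial of degree $M-1$ defined by the normalised Dirichlet kernel,

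$$S_M(\sin\theta)=\frac{\sin M\theta}{M\sin\theta}=\frac1M\sum_{|j|\le(M-1)/2}\cos2j\theta.\tag{6}$$

When $a_i\ge H$, let $M_i$ be the least odd integer not smaller than $2a_i/H$. Put $q=\lfloor H/(C_2\Delta)\rfloor$ and

$$w_H(g)=\prod_{i:\,a_i\ge H}S_{M_i}\Big(\frac{\|Q_i(g-f)\|}{M_iH}\Big)^{2q},\qquad\tau_H=\frac{e^{-q/9}}H.\tag{7}$$

The functional $w_H$ is a polynomial in finitely many coefficients of $g$. Lemma 5 shows that its degree is at most $n$. Let $W_{H,t}$ be its U-statistic computed from $\mathbf X_t$.

*Estimator.* Define

$$\widehat A_H=\frac1N\sum_{t=1}^NW_{H,t}Y_{t+1},\qquad\widehat B_H=\frac1N\sum_{t=1}^NW_{H,t},\qquad\widehat H=\min\{H\in\mathcal H:\widehat B_H\ge\tau_H\}.$$

Let $\Pi$ be the projection onto the centred $L^2$ ball of radius $R_0=\lambda+\log(R/c_0)$. The estimator is the PDF

$$\check m(f)=\operatorname{clr}^{-1}\Pi\big(\widehat A_{\widehat H}/\widehat B_{\widehat H}\big).$$

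If no bandwidth qualifies, $\check m(f)$ is the uniform PDF.

### 2.3 Minimax properties

One further hypothesis is needed.

**(H3)** $P(f_1\in\mathcal D)=1$.

For $s=2$, this is a uniform version of the smoothness that Ferraty and Shang assume in order to evaluate $\delta_N$. None of the conditions in (K) is required from now on.

**Theorem 1.** *Under (H1)–(H3), for all $f\in\mathcal D$, $N\ge3$ and $n\ge1$,*

$$\big(E\|\check m(f)\ominus m(f)\|_{\mathcal B}^2\big)^{1/2}\le C\inf_{0<h\le1}\Big[h+\Delta\log\frac e{h\,\pi_f(h)}+\{N\pi_f(h)\}^{-1/2}\Big],$$

*where $C$ depends only on $s,c_0,R,\lambda$ and $A$.*

The first and third terms are those of kernel regression with independent, fully observed data. The second is the cost of sampling. Replacing $h$ by $\max(h,\Delta)$ shows that this cost may be written as $\Delta\log\{en/\pi_f(h)\}$. Since $\Delta\le n^{-2s/(4s+1)}$, it is $o\{n^{-s/(2s+1)}\pi_f(h)^{-1/2}\}$ as $n\to\infty$. Hence the second and third terms of (1) are both strictly improved. The estimator attains the infimum over $h$ without knowing $\pi_f$.

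For the lower bound, let $\underline\pi:(0,1]\to(0,e^{-6}]$ be any nondecreasing function. Let $\mathcal M(\underline\pi)$ be the class of models (4) that satisfy (H1)–(H3) and $\pi_f\ge\underline\pi$ on $(0,1]$. Put

$$\mathcal R_{N,n}=1\wedge\inf_{0<h\le1}\Big[h+\Delta\log\frac1{\underline\pi(h)}+\{N\underline\pi(h)\}^{-1/2}\Big].$$

**Theorem 2.** *Suppose $\min f>c_0$ and $\|f\|_{C^s}<R$. The infima below are over all estimators based on $\mathbf X_1,\dots,\mathbf X_{N+1}$.*

*(i) There is $c>0$, independent of $N$, $n$ and $\underline\pi$, such that*

$$\inf_{\widetilde m}\ \sup_{\mathcal M(\underline\pi)}P\big(\|\widetilde m\ominus m(f)\|_{\mathcal B}\ge c\,\mathcal R_{N,n}\big)\ge\tfrac14 .$$

*(ii) If $\underline\pi(h)=O(h^d)$ for some $d>0$, then, uniformly in $N\ge3$ and $n\ge1$,*

$$\inf_{\widetilde m}\ \sup_{\mathcal M(\underline\pi)}\big(E\|\widetilde m\ominus m(f)\|_{\mathcal B}^2\big)^{1/2}\asymp\mathcal R_{N,n},$$

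*and $\check m(f)$ attains this rate.*

The lower bound uses two 1-dependent Markov chains with the same marginal law. It therefore holds when that law is known, and for every mixing exponent $a$.

**Remark 1.** Hypothesis (H3) cannot simply be dropped. If only the density estimation error is controlled, an error of order $\delta_N\pi_f^{-1/2}$ can be unavoidable for every estimator; see Appendix C.

## 3 Finite-sample properties

The theorems hold for all sample sizes, so they show how many draws per date are needed. In each example, the rate follows by balancing $h$ against each of the other two terms of $\mathcal R_{N,n}$. For comparison we evaluate (1) at $\pi_f=\underline\pi$, $s=2$ and $\delta_N=n^{-2/5}$.

### 3.1 Exponential small ball probabilities

For $\underline\pi(h)=\exp(-6h^{-\gamma})$ with $\gamma>0$,

$$\mathcal R_{N,n}\asymp(\log N)^{-1/\gamma}+\Delta^{1/(1+\gamma)}.$$

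The bound (1) gives $(\log N)^{-1/\gamma}+(\log n)^{-1/\gamma}$. It reaches the rate for fully observed PDFs only when $n$ is a power of $N$, whereas a power of $\log N$ suffices. For $s=2$ and $\gamma=1/2$ we obtain:

| Draws per date | Minimax rate | Optimised bound (1) |
|---|---|---|
| $2\le n\le\log N$ | $n^{-2/3}$ | $(\log n)^{-2}$ |
| $\log N\le n\le\log^5N$ | $(n\log N)^{-1/3}$ | $(\log n)^{-2}$ |
| $n\ge\log^5N$ | $(\log N)^{-2}$ | $\{\log(n\wedge N)\}^{-2}$ |

When $n\to\infty$ and $n=o(\log^5N)$, the minimax rate is $o(n^{-2/5})$. Thus $m(f)$ can be estimated faster than a single PDF can be estimated from its own sample.

### 3.2 Polynomial small ball probabilities

For $\underline\pi(h)=e^{-6}h^d$,

$$\mathcal R_{N,n}\asymp N^{-1/(d+2)}+\Delta\log(en).$$

For $s=2$, the second term is at most $n^{-4/9}\log(en)$, whatever the value of $d$. The bound (1) gives $N^{-a/\{(1+a)(d+2)\}}+n^{-4/\{5(d+2)\}}$.

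## 4 Conclusion

Observing smooth PDFs through samples adds the term $\Delta\log\{1/\underline\pi(h)\}$ to the classical bias–variance trade-off, and this term is sharp.

The result has three limitations. First, optimality refers to classes defined by a lower bound on the small ball probability, and two-sided assumptions might allow faster rates. Second, as in (1), the argument $f$ is given. Forecasting from an unobserved $f_{N+1}$ also incurs the error of estimating that PDF. Third, the estimator uses $(s,c_0,R,\lambda)$, its constants are conservative, and we have not examined it numerically.

# Appendices

## A Proof of Proposition 1

**Lemma 1.** *Let $\xi_t=\Xi(f_t,f_{t+1},\mathbf X_t,\mathbf X_{t+1})$ be square integrable with values in a separable Hilbert space. Under (H1),*

$$E\Big\|\frac1N\sum_{t=1}^N(\xi_t-E\xi_t)\Big\|^2\le\frac{3+2A}N\,E\|\xi_1\|^2.$$

*Proof.* For $j\ge2$, the variables $\xi_1$ and $\xi_{1+j}$ are independent given the latent process. Their conditional means are functions of $(f_1,f_2)$ and $(f_{1+j},f_{2+j})$. Applying the definition of $\rho$ to each coordinate bounds the trace of their covariance by $\rho(j-1)E\|\xi_1\|^2$. Use Cauchy–Schwarz at lags $0$ and $1$, and sum over lags. ∎

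By (K), we can choose $u_N=o(h)$ with $\delta_N^2=o\{u_N^2\pi_f(h)\}$. For large $N$, Markov's inequality gives

$$\bar K:=EK_1\ge c\{\pi_f(h-u_N)-C\delta_N^2/u_N^2\}\ge c\,\pi_f(h).$$

Since $EK_1^2\le C\bar K$, Lemma 1 shows that $(N\bar K)^{-1}\sum_tK_t\to1$ in probability.

Write $\operatorname{clr}\widehat f_{t+1}-\operatorname{clr}m(f)=\operatorname{clr}\epsilon_t+e_t$. When $K_t>0$,

$$\|e_t\|\le\|\widehat f_{t+1}\ominus f_{t+1}\|_{\mathcal B}+\lambda\|\widehat f_t\ominus f_t\|_{\mathcal B}+\lambda h.$$

By Cauchy–Schwarz, $E(K_t\|e_t\|)/\bar K\le\lambda h+C\delta_N\bar K^{-1/2}=O(h)$.

Given the latent process, the law of $K_t$ depends only on $f_t$. Hence $K_t\operatorname{clr}\epsilon_t$ is centred, with second moment at most $C\bar K$. By Lemma 1, $(N\bar K)^{-1}\sum_tK_t\operatorname{clr}\epsilon_t=O_P\{(N\bar K)^{-1/2}\}$. The proposition follows. ∎

## B Proof of the main results

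### B.1 Preliminaries

For PDFs $g,g'$ with values in $[c_0,R]$,

$$c_0\|g\ominus g'\|_{\mathcal B}\le\|g-g'\|\le R\,\|g\ominus g'\|_{\mathcal B}.\tag{8}$$

The first inequality holds because the logarithm is $c_0^{-1}$-Lipschitz on $[c_0,R]$ and centring reduces the norm. For the second, use $\int(g-g')=0$ to write

$$R^{-1}\|g-g'\|^2\le\int(g-g')(\log g-\log g')=\langle g-g',\operatorname{clr}g-\operatorname{clr}g'\rangle.$$

We write $|\xi|_\nu=(E|\xi|^\nu)^{1/\nu}$ for moment norms. The next lemma compares the Hoeffding (1948) expansion of a U-statistic with the norm of Bargmann (1961).

**Lemma 2.** *Let $z_0=\int\phi g$, and suppose the covariance matrix of $\phi(X_1)$ has operator norm at most $v$. Let $Z$ have independent standard complex Gaussian coordinates. If $\deg\Phi\le n$, then*

$$E_g\widehat\Phi^2\le E\big|\Phi\big(z_0+\sqrt{ev/n}\,Z\big)\big|^2.$$

*Proof.* Write $\Phi(z_0+z)=\sum_j\langle A_j,z^{\otimes j}\rangle$ with symmetric tensors $A_j$, and put $\xi_l=\phi(X_l)-z_0$. Then

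$$\widehat\Phi=\sum_j\binom nj^{-1}\sum_{l_1<\dots<l_j}\langle A_j,\xi_{l_1}\otimes\dots\otimes\xi_{l_j}\rangle.$$

Indeed, as functions of $\phi(X_1),\dots,\phi(X_n)$, both sides are symmetric, affine in each argument, and equal to $\Phi$ on the diagonal. By polarisation, such a function is unique.

The summands are orthogonal, and $\binom nj\ge n^j/(e^jj!)$. Therefore, with Hilbert–Schmidt norms,

$$E_g\widehat\Phi^2\le\sum_j\binom nj^{-1}v^j\|A_j\|^2\le\sum_jj!\,(ev/n)^j\|A_j\|^2.$$

The monomials $Z^\alpha$ are orthogonal with $E|Z^\alpha|^2=\alpha!$, so the last sum is the stated Gaussian expectation. ∎

**Lemma 3 (responses).** *There is $n_0$ such that, for $n\ge n_0$ and $g\in\mathcal D$, we have $\|E_gY_t-\operatorname{clr}g\|\le C/n$ and $E_g\|Y_t\|^2\le C$.*

*Proof.* Let $z_0=P_{j_1}g(y)$. By (3), $|z_0-g(y)|\le C/n$. For large $n$ we have $D\le n$ and $|1-z_0/R|\le\vartheta:=1-c_0/(2R)$. The Taylor series of the logarithm then gives

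$$|\Lambda(z_0)-\log\{g(y)/R\}|\le C/n+C\vartheta^D\le C/n.$$

We have $z_0=\int\phi g$, where $\phi$ is the projection kernel at $y$, and $\|\phi\|^2\le Cn^{1/s}$ by (3). Lemma 2, Minkowski's inequality and $|Z|_{2j}\le\sqrt j$ yield, for large $n$,

$$\{E_g\widehat\Lambda_t(y)^2\}^{1/2}\le\sum_{j=1}^D\big(\vartheta+Cn^{(1/s-1)/2}\sqrt D\big)^j\le C.$$

Both bounds are uniform in $y$. Integrating over $y$ and centring completes the proof. ∎

We take $C_2\ge n_0$. Since $\Delta\ge1/n$, this ensures $n\ge n_0$ whenever $\mathcal H$ is nonempty. For both types of weight, write $w_H(g)=E_gW_{H,t}\ge0$.

**Lemma 4 (large bandwidths).** *Let $C_1$ be large enough, $C_1\eta\le H\le1$ and $g\in\mathcal D$. Then $w_H(g)\ge1/2$ if $\|g-f\|\le H/4$, and $w_H(g)\le1/N$ if $\|g-f\|\ge3H$.*

*Proof.* Here $\eta<1$, so $\ell=\log N<n$. Also $k\le1/\eta\le\sqrt{n/\ell}$, whence $k(k+\ell)\le2n$.

Put $x=P_{j_0}(g-f)$ and $U_i=\widetilde f_t^{(i)}-P_{j_0}g$. For a unit vector $v\in V_{j_0}$, the variable $v(X_1)$ has variance at most $R$ and is bounded by $C\sqrt k$. Bernstein's inequality therefore gives

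$$P\big(|\langle v,U_i\rangle|>C\sqrt{z/n}\big)\le2e^{-z}\qquad\text{for }0<z\le\ell+2+\dim V_{j_0}\log5.$$

Apply this with the largest allowed $z$ to a $1/2$-net of the unit sphere with at most $5^{\dim V_{j_0}}$ points. This bounds $\|U_1\|$ by $C\sqrt{(k+\ell)/n}$. Apply it also with $z=\ell+2$ to $\langle x,U_1\rangle$ and, conditionally on $U_1$, to $\langle x+U_1,U_2\rangle$. Outside an event of probability $6e^{-\ell-2}\le1/N$, we obtain

$$\big|\langle x+U_1,x+U_2\rangle-\|x\|^2\big|\le C\sqrt{\ell/n}\,\Big(\|x\|+\sqrt{(k+\ell)/n}\Big)\le C\eta(\|x\|+\eta),$$

where the last step uses (5). By (3), $\|g-f\|-C\eta\le\|x\|\le\|g-f\|$. Both claims follow when $C_1$ is large. ∎

**Lemma 5 (small bandwidths).** *Let $C_2$ be large enough, $H\in\mathcal H$, $H<C_1\eta$ and $g\in\mathcal D$. Then $w_H$ has degree at most $n$, and:*

*(i) $w_H(g)\ge e^{-q/24}$ if $\|g-f\|\le H/4$;*

*(ii) $w_H(g)\le e^{-q/9}$ if $\|g-f\|\ge3H$;*

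*(iii) $E_gW_{H,t}^2\le2\sqrt N$.*

*Proof.* *Bounds on $S_M$.* For real $|y|\le1/2$ and $\zeta\in\mathbb C$, we claim that

$$S_M(y)\ge1-\frac{M^2y^2}6,\qquad|S_M(y)|\le e^{-\min(M^2y^2,1)/17},\qquad|S_M(y+\zeta)|\le(1+3|\zeta|)^M.\tag{9}$$

Write $y=\sin\theta$ with $|y|\le|\theta|\le\pi|y|/3$. In (6) we have $\cos2j\theta=1-2\sin^2j\theta$, and the average of $j^2$ is $(M^2-1)/12$. The first bound follows from $|\sin j\theta|\le|jy|$.

If $M|y|\ge2$, then $|S_M(y)|\le1/2$. If $M|y|\le2$, then $|j\theta|\le\pi/3$, so $|\sin j\theta|\ge2|jy|/\pi$. Since $M\ge3$, this gives $0<S_M(y)\le1-M^2y^2/17$. The second bound follows.

For the third, write $y+\zeta=\sin(\alpha+\mathrm i\beta)$ with $\alpha,\beta$ real. Then

$$|\zeta|^2=(\sin\alpha-y\cosh\beta)^2+(1-y^2)\sinh^2\beta\ge\tfrac34\sinh^2\beta.$$

Hence $e^{|\beta|}\le1+2|\sinh\beta|\le1+3|\zeta|$, while (6) gives $|S_M(y+\zeta)|\le e^{M|\beta|}$.

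*Localisation.* Put $x_i=Q_i(g-f)$. The arguments of $S_{M_i}$ in (7) lie in $[0,1/2]$. If $\|g-f\|\le H/4$, the first bound in (9) and the inequality $1-u\ge e^{-2u}$ on $[0,1/2]$ give

$$w_H(g)\ge\exp\Big(-\frac{2q}3\sum_i\frac{\|x_i\|^2}{H^2}\Big)\ge e^{-q/24}.$$

The blocks omitted from (7) have total norm at most $\sum_{a_i<H}a_i\le2H$. So $\|g-f\|\ge3H$ implies $\sum_{a_i\ge H}\|x_i\|^2\ge H^2$. The second bound in (9) then gives $w_H(g)\le e^{-2q/17}\le e^{-q/9}$.

*Degree.* Put $D_i=4qM_i$. Since $M_i\le4a_i/H$, we have $D_i\le16a_i/(C_2\Delta)$. For $C_2\ge16C_0$ it follows that

$$\deg w_H\le\tfrac12\sum_iD_i\le\frac1\Delta\le n,\qquad D_i\le\ell\,2^{-is}\quad(i\ge1).\tag{10}$$

*Second moment.* Use orthonormal coordinates in each block. Since $g\le R$, Lemma 2 applies with $v=R$; put $\sigma^2=eR/n$. The Gaussian expectation factorises over the blocks, giving

$$E_gW_{H,t}^2\le\prod_{i:\,a_i\ge H}\mathcal E_i,\qquad\mathcal E_i=E\Big|S_{M_i}\Big(\frac{\zeta_i}{M_iH}\Big)\Big|^{4q}.$$

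Here $\zeta_i^2$ is the sum of the squared coordinates of $x_i+\sigma Z$. After a real rotation of the block,

$$\zeta_i^2=(\|x_i\|+\sigma Z_1)^2+\sigma^2\Sigma,\qquad\Sigma=\sum_{l\ge2}Z_l^2,$$

where $\Sigma$ has at most $C2^ik$ terms.

The distances from $\|x_i\|+\sigma Z_1$ to the two roots $\pm\zeta_i$ have product $\sigma^2|\Sigma|$. As $S_{M_i}$ is even, we may take the nearer root. Then

$$\big|\zeta_i-\|x_i\|\big|\le\eta\,G_i,\qquad G_i:=\sigma\big(|Z_1|+|\Sigma|^{1/2}\big)/\eta.$$

The real and imaginary parts of $\Sigma$ are sums of independent centred subexponential variables. Bernstein's inequality gives $|\Sigma|_\nu\le C(\sqrt{2^ik\nu}+\nu)$ for $\nu\ge1$. With (5), this yields

$$|G_i|_\nu\le C\big\{(\nu/\ell)^{1/2}+(2^i\nu/\ell)^{1/4}\big\}.\tag{11}$$

Put $\kappa=12/C_2$. The third bound in (9) and $q\eta/H\le\ell/C_2$ imply

$$\mathcal E_i\le E(1+\kappa\ell G_i/D_i)^{D_i}.$$

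For $i\ge1$, Minkowski's inequality, (10) and (11) give

$$\mathcal E_i\le\exp(\kappa\ell|G_i|_{D_i})\le\exp\big(C\kappa\ell\,2^{-i(s-1)/4}\big).$$

For $i=0$, expand the exponential and apply (11) separately to $\nu\le\ell$ and $\nu>\ell$. For small $\kappa$,

$$\mathcal E_0\le Ee^{\kappa\ell G_0}\le\sum_{\nu\le\ell}\frac{(C\kappa\ell)^\nu}{\nu!}+\sum_{\nu>\ell}\frac{(C\kappa\nu)^\nu}{\nu!}\le2e^{C\kappa\ell}.$$

Because $s>1$, the product of the $\mathcal E_i$ is at most $2e^{C\kappa\ell}$, with $C$ independent of $C_2$. Choose $C_2$ so that $C\kappa\le1/2$, and use $\ell\le\log N$. ∎

### B.2 Proof of Theorem 1

Fix $h\in(0,1]$ with $p:=\pi_f(h)>0$. If there is no such $h$, the claim is vacuous. Put $\theta=\operatorname{clr}m(f)$ and $\mathcal L=\|\check m(f)\ominus m(f)\|_{\mathcal B}$.

By (4), $\operatorname{clr}m(f_1)=E(\operatorname{clr}f_2\mid f_1)$, which has norm at most $\log(R/c_0)$ almost surely. Since $p>0$, (H2) gives $\|\theta\|\le R_0$. Therefore $\Pi$ does not increase the distance to $\theta$, and $\mathcal L\le2R_0$.

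*A fixed bandwidth.* For $H\in\mathcal H$, put $B_H=Ew_H(f_1)$ and $T_H=B_H+\tau_H$. We claim that

$$E\{w_H(f_1)\|f_1-f\|\}\le CHT_H,\qquad EW_{H,1}^2\le2NH^2T_H^2.\tag{12}$$

By Lemmas 4 and 5, $w_H(g)\le H\tau_H$ whenever $\|g-f\|\ge3H$. Since $\|f_1-f\|\le R$, this proves the first inequality.

For the second, in case (a) we have $EW_{H,1}^2=B_H=NH^2\tau_HB_H$. In case (b), $q\le C_1\ell/C_2\le\log N$. Thus $H\tau_H\ge N^{-1/4}$, and Lemma 5(iii) applies.

Conditional independence and (4) give

$$E(\widehat A_H-\widehat B_H\theta)=E\big[w_H(f_1)\{E(Y_2\mid f_2)-\operatorname{clr}f_2\}\big]+E\big[w_H(f_1)\{\operatorname{clr}m(f_1)-\theta\}\big].$$

By Lemma 3, (H2), (8), (12) and $1/n\le H$, this has norm at most $CHT_H$. Conditional independence and Lemma 3 also give $E\|W_{H,1}(Y_2-\theta)\|^2\le C\,EW_{H,1}^2$. Lemma 1 and (12) now yield

$$E\|\widehat A_H-\widehat B_H\theta\|^2+E(\widehat B_H-B_H)^2\le CH^2T_H^2.\tag{13}$$

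Let $\Omega_H=\{|\widehat B_H-B_H|\le T_H/4\}$. By (13), $P(\Omega_H^c)\le CH^2$. On $\Omega_H\cap\{\widehat H=H\}$,

$$2\widehat B_H\ge\tau_H+B_H-T_H/4=3T_H/4,$$

so $\mathcal L\le3\|\widehat A_H-\widehat B_H\theta\|/T_H$. Consequently,

$$E\big(\mathcal L^2\mathbf 1\{\widehat H=H\}\big)\le CH^2\qquad\text{for every }H\in\mathcal H.\tag{14}$$

*The selected bandwidth.* Put $L=\log\{e/(hp)\}\ge1$ and $r=h+\Delta L+(Np)^{-1/2}$. Let $H^*$ be the integer power of two in $[30C_2Rr,\,60C_2Rr)$. If $H^*>1$, then $\mathcal L\le2R_0\le Cr$ and we are done. Otherwise $H^*\in\mathcal H$, and (8) gives $P(\|f_1-f\|\le H^*/4)\ge p$.

We check that $B_{H^*}\ge2\tau_{H^*}$. In case (a), $B_{H^*}\ge p/2$ and $\tau_{H^*}\le p/900$. In case (b), $q\ge15L$, so

$$H^*B_{H^*}\ge2hp\,e^{-q/24}\ge2e^{-q/15-q/24}\ge2e^{-q/9}=2H^*\tau_{H^*}.$$

On $\Omega_{H^*}$ we therefore have $\widehat B_{H^*}\ge(3B_{H^*}-\tau_{H^*})/4\ge\tau_{H^*}$. Thus $\widehat H$ exists and is at most $H^*$. By (14),

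$$E\mathcal L^2\le C\sum_{H\in\mathcal H,\,H\le H^*}H^2+4R_0^2P(\Omega_{H^*}^c)\le C(H^*)^2\le Cr^2.$$

Since $h$ was arbitrary, the theorem follows. ∎

### B.3 Proof of Theorem 2

Under the condition in (ii), $\log[e/\{h\underline\pi(h)\}]\le C\log\{1/\underline\pi(h)\}$. Part (ii) therefore follows from part (i), Theorem 1 and the bound $\mathcal L\le2R_0$. We prove (i).

*Choice of scales.* Put $h=\mathcal R_{N,n}/3$ and $p=\underline\pi(h)$. By the definition of $\mathcal R_{N,n}$, one of the following cases holds.

- Case A: $Nph^2\le1$. Set $J=0$, $b=1$ and $k'=1$.
- Case B: $Nph^2>1$ and $h\le\Delta\log(1/p)$. Set $J=\lceil3\ell\rceil$, $b=\min\{J,\frac16\log(1/p)\}$ and $k'=k$.

In both cases $1\le b\le\frac16\log(1/p)$.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. For $u\in\{-1,1\}^{k'}$, put

$$\psi_u(y)=\sum_{l=1}^{k'}u_l\,\psi(k'y-l+1).$$

Then $\|\psi_u\|=1$ and $\|\psi_u\|_{C^s}\le C(k')^s$. By the assumption on $f$, there is $\kappa_0\in(0,1]$ with the following property for every $k'\ge1$: the PDF $f+r\psi_u$ takes values in $[c_0,R]$ when $0\le r\le\kappa_0$, and belongs to $\mathcal D$ when $0\le r\le\kappa_0(k')^{-s}$. Let $\nu_r$ be its law for uniformly random $u$.

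For a small constant $\kappa_1\le\min(c_0,\kappa_0/68)$, define the radii

$$r_i=\kappa_1h\sqrt{1+i^2/b^2},\qquad i=0,\dots,J.$$

In Case B we have $p>1/N$, so $h\le\min(1,\Delta\log N)\le\eta$. Since $b\le J\le4\ell$,

$$r_J\le\sqrt2\,\kappa_1hJ/b\le\sqrt2\,\kappa_1\max(h,6J\Delta)\le34\kappa_1\eta.\tag{15}$$

Recall that $\eta\le k^{-s}$. In both cases, then, $r_J\le\kappa_0/2$ and every $\nu_{r_i}$ is supported in $\mathcal D$.

*Extrapolation weights.* Let $\omega_i=\prod_{j\ne i}r_j^2/(r_j^2-r_i^2)$. Lagrange's formula gives

$$\sum_{i=0}^J\omega_i=1,\qquad\sum_{i=0}^J\omega_ir_i^{2j}=0\quad(1\le j\le J).\tag{16}$$

The product $\prod_{j\ne i}|j^2-i^2|$ equals $J!^2$ for $i=0$. For $i\ge1$ it equals $(J-i)!(J+i)!/2\ge J!^2/2$. Euler's product for $\sinh$ gives

$$\prod_{j\ne i}(b^2+j^2)\le J!^2\,\frac{b^2}{b^2+i^2}\,\frac{\sinh\pi b}{\pi b}.$$

Therefore

$$\sum_i|\omega_i|\le\frac{\sinh\pi b}{\pi b}\sum_{i\in\mathbb Z}\frac{b^2}{b^2+i^2}=\cosh\pi b,\qquad p\Big(1+b^2\sum_i|\omega_i|\Big)\le pe^{4b}\le p^{1/3}\le\frac14.\tag{17}$$

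*The marginal law.* Put $g_\pm=f\pm\kappa_0\psi$ and $g_*=f+r_0\psi/2$. With $\delta_g$ denoting the point mass at $g$, define

$$\mu=p\,\delta_f+pb^2\sum_{i=0}^J|\omega_i|\,\nu_{r_i}+\tfrac14(\delta_{g_+}+\delta_{g_-})+p_*\delta_{g_*},$$

where $p_*$ makes the total mass one. By (17), $p_*\ge1/4$.

This law satisfies $\pi_f\ge\underline\pi$. For radii at most $h$, the atom at $f$ suffices. Every larger ball contains $g_*$, by (8) and $\kappa_1\le c_0$.

*Two models.* On the support of $\mu$, let $\chi(g_\pm)=\pm1$ and $\chi=0$ elsewhere. Put $v=\int\chi(g)\operatorname{clr}g\,\mu(dg)=(\operatorname{clr}g_+-\operatorname{clr}g_-)/4$, a fixed nonzero function. Let

$$\alpha=r_0\min\Big\{\frac12,\frac\lambda{6R\|v\|}\Big\}.$$

Define $\Gamma(f)=\alpha$ and $\Gamma(g_*)=\Gamma(g_\pm)=0$, and let $\Gamma=-\alpha b^{-2}\operatorname{sign}\omega_i$ on the support of $\nu_{r_i}$. Then

$$\Gamma\,d\mu=p\alpha\Big(d\delta_f-\sum_i\omega_i\,d\nu_{r_i}\Big),\qquad\int\Gamma\,d\mu=\int\chi\,d\mu=0,\qquad\Gamma\chi=0.\tag{18}$$

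The function $\Gamma$ depends only on $\|g-f\|$, which takes the values $0,r_0/2,r_0,\dots,r_J,\kappa_0$. By convexity, $r_{i+1}-r_i\ge r_0(\sqrt{1+b^{-2}}-1)\ge r_0/(3b^2)$. Also $\kappa_0-r_J\ge r_0$. Hence $\Gamma$ is $(6\alpha/r_0)$-Lipschitz for the $L^2$ norm. By (8), it is $(\lambda/\|v\|)$-Lipschitz for the Bayes norm. McShane's theorem extends it to $\mathcal B_2(I)$ with the same constant.

For $\iota\in\{0,1\}$, consider the Markov transition kernel

$$\{1+\iota\,\Gamma(g)\chi(g')\}\,\mu(dg').$$

It is nonnegative because $|\Gamma|\le1$. By (18), it has mass one, leaves $\mu$ invariant, and has two-step kernel $\mu$. The stationary chain thus has $\rho(j)=0$ for $j\ge2$. It satisfies (4) with

$$\operatorname{clr}m_\iota(g)=\int\operatorname{clr}g'\,\mu(dg')+\iota\,\Gamma(g)\,v.$$

Both models belong to $\mathcal M(\underline\pi)$, and $\|m_1(f)\ominus m_0(f)\|_{\mathcal B}=\alpha\|v\|\ge c\,\mathcal R_{N,n}$. By Le Cam's two-point inequality, it suffices to show that the two laws of the observations are within total variation distance $1/2$.

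*Case A.* Since $(1+z)\log(1+z)\le z+z^2$, the Kullback–Leibler divergence between the laws of $(f_1,\dots,f_{N+1})$ is at most

$$N\int\Gamma^2d\mu\int\chi^2d\mu=Np\alpha^2\le\tfrac14.$$

Data processing and Pinsker's inequality give the claim.

*Case B.* The likelihood ratio of $\int g^{\otimes n}\nu_r(dg)$ with respect to $f^{\otimes n}$ is

$$\sum_{0\le j\le n/2}r^{2j}F_j,\qquad F_j(x)=\sum_{|S|=2j}E_u\prod_{l\in S}\frac{\psi_u(x_l)}{f(x_l)},$$

where $S$ ranges over subsets of $\{1,\dots,n\}$. The odd terms vanish by the symmetry $u\mapsto-u$. Under $f^{\otimes n}$, different subsets give orthogonal terms. So, for independent $u$ and $u'$,

$$E_fF_j^2=\binom n{2j}E_{u,u'}\Big(\int\frac{\psi_u\psi_{u'}}f\Big)^{2j}.$$

The integral is a Rademacher sum with $k'$ coefficients in $[0,1/(c_0k')]$. Its supremum bound and Khintchine's inequality bound the last expectation by $c_0^{-2j}\min(1,j/k')^j$. Hence

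$$E_fF_j^2\le\Big\{\frac{Cn^2}{j\max(j,k')}\Big\}^j\qquad(j\ge1).\tag{19}$$

For $j>J$, (5), (15) and (19) give $r_J^{2j}E_f|F_j|\le(C\kappa_1^2)^j\le e^{-j}$, once $\kappa_1$ is small enough. By (16) and (18), the terms with $j\le J$ cancel in $\int g^{\otimes n}\Gamma(g)\mu(dg)$. Using (17), we obtain

$$\beta:=\Big\|\int g^{\otimes n}\Gamma(g)\mu(dg)\Big\|_{L^1}\le p\alpha\sum_i|\omega_i|\sum_{J<j\le n/2}e^{-j}\le N^{-3}.$$

For the last step, note that $J\ge3\log N$ if $\ell=\log N$, while the sum over $j$ is empty if $\ell=n$.

The difference between the two densities of the observations is

$$\sum_{\emptyset\ne S\subset\{1,\dots,N\}}\int\prod_{t\in S}\Gamma(g_t)\chi(g_{t+1})\prod_{t=1}^{N+1}g_t^{\otimes n}(\mathbf x_t)\,\mu(dg_t).$$

If $S$ contains two consecutive dates, its term vanishes because $\Gamma\chi=0$. Otherwise the integral factorises over dates, and its $L^1$ norm is at most $\beta^{|S|}$. The $L^1$ distance is therefore at most $(1+\beta)^N-1\le e^{1/9}-1<1$, as required. ∎

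## C The role of uniform smoothness

We justify Remark 1. Take any $p\in(0,1/4]$ and $r_0\in(0,\kappa_0/4]$. Repeat the construction of Section B.3 with $J=0$, $b=1$, arbitrary $k'$, and

$$\mu=p\,\delta_f+p\,\nu_{r_0}+(\tfrac12-p)(\delta_{g_+}+\delta_{g_-}).$$

Now $v=(\frac12-p)(\operatorname{clr}g_+-\operatorname{clr}g_-)$. The two models satisfy (H1), (H2) and $\pi_f\ge p$. All their PDFs are $C^s$ with values in $[c_0,R]$, but the Hölder norms grow with $k'$.

For fixed $(N,n)$, (19) shows that $\beta\to0$ as $k'\to\infty$. For large $k'$, every estimator of $m(f)$ therefore has error at least $cr_0$, with probability at least $1/4$, in one of the two models.

On the other hand, estimate $f_t$ by $g_+$, $g_-$ or $f$, according to whether $n^{-1}\sum_i\psi(X_{t,i})-\int\psi f$ is above $\kappa_0/2$, below $-\kappa_0/2$, or in between. Hoeffding's inequality and (8) give

$$E\|\widehat f_t\ominus f_t\|_{\mathcal B}^2\le C(pr_0^2+e^{-cn}).$$

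When $pr_0^2\ge e^{-cn}$, we may take $\delta_N^2=pr_0^2$. The unavoidable error is then $c\,\delta_Np^{-1/2}$. ∎
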